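\documentclass[a4paper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\PSD}{\mathcal{PSD}}
\newcommand{\NN}{\mathcal{NN}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}

\title{Lossless Copositive Conditions for the $l_2$ Induced Norm of Discrete-Time LTI Systems with Nonnegative Inputs and Their Sharp Worst-Case Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
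In this paper, we study the $l_2$ induced norm of stable, finite-dimensional, discrete-time linear time-invariant (LTI) systems under nonnegative inputs. Ebihara et al.\ bounded this norm by a copositive condition and refined the bound by system lifting. We show that the lifted bounds can exceed the norm by the factor $\sqrt2$ at every lifting order. We then prove that the condition becomes necessary and sufficient if the multiplier acts on a sliding window of sufficiently many inputs. With $N$ delays the relative error is $O(N^{-2})$, with an explicit constant determined by the poles. This rate is optimal in the worst case among all stable LTI filters of degree $N$ and all quadratic multipliers that are nonnegative at each time instant. In particular, for finite impulse response systems of sufficiently large order $n$, the best worst-case relative error of such conditions is of order $\min\{1,n^2/N^2\}$, already with one input and one output. As an application, we characterize exactly the scaled positive small gain condition for recurrent neural networks with rectified linear units.
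\end{abstract}

\section{Introduction}

The bounded real lemma characterizes the $l_2$ induced norm of an LTI system by a linear matrix inequality (LMI) without any loss. When the input is nonnegative, as is the output of a rectified linear unit (ReLU), the relevant gain is the ``positive'' $l_2$ induced norm. Ebihara, Waki, Magron, Mai, Peaucelle, and Tarbouriech \cite{E21} introduced this norm for the stability analysis of recurrent neural networks (RNNs). Their main theorem \cite[Theorem~1]{E21} is a sufficient condition for an upper bound, obtained by adding a copositive multiplier to the bounded real LMI. They improved the bound by system lifting.

Later studies enlarged the multiplier by filtering. For continuous-time systems, positive filters yield a nonincreasing sequence of upper bounds \cite{E22,E24}, whose convergence to the norm is left unproved \cite[Remark~3]{E24}. In discrete time, delay filters have been combined with sign-constrained multipliers for ReLUs \cite{Noori}, and with copositive multipliers for slope-restricted nonlinearities \cite{Khar}. All these conditions are given as sufficient ones. Two questions thus arise:
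\begin{itemize}
\item[(i)] Can every strict upper bound of the positive $l_2$ induced norm be certified by a copositive multiplier of finite size?
\item[(ii)] If so, how large must the filter be for a given accuracy, and can a good choice of its poles speed up the convergence?
\end{itemize}

We address both questions in discrete time. The answer to (i) is affirmative for delay filters, and $N$ delays give an error $O(N^{-2})$ (Theorem~\ref{th:main}). It is negative for system lifting (Proposition~\ref{pr:lift}). As for (ii), we construct single-input single-output (SISO) finite impulse response (FIR) systems for which no stable LTI filter achieves a better rate, as long as the multiplier is nonnegative at each time instant (Theorem~\ref{th:opt}). We also obtain a convergent sequence of semidefinite programming problems (SDPs), and apply the results to RNNs.

The use of filtered multipliers is due to the studies above. To our knowledge, the converse statement, its rate, and the matching lower bound are new. The proof of Theorem~\ref{th:main} adapts the classical idea of averaging finite sections of an operator, used for instance in \cite{Drit,CLS}, with the Fej\'er--Korovkin weights \cite{Kor}. The proof of Theorem~\ref{th:opt} uses a Sidon-type set and the mass-shifting argument of Motzkin and Straus \cite{MS}.

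Our notation is as follows. The Euclidean norm is $|\cdot|$, the all-ones vector is $\one$, and $\ii=\sqrt{-1}$. Inequalities $\ge$ are entrywise, whereas $\prec$ and $\preceq$ refer to definiteness. We put $\langle A,B\rangle:=\trace(A^TB)$ and denote expectation by $\E$. For an operator $G$ on square summable signals over $k=0,1,\dots$, we write
\[
\|G\|_2:=\sup_{\|w\|_2=1}\|Gw\|_2,\qquad
\|G\|_{2+}:=\sup_{\|w\|_2=1,\ w\ge0}\|Gw\|_2 .
\]
Integrals over frequencies are taken on $[-\pi,\pi]$.

\section{Copositive Multipliers with Filters}

\subsection{Cones and Filters}

A symmetric $m\times m$ matrix $Q$ is copositive, written $Q\in\COP_m$, if $v^TQv\ge0$ for all $v\ge0$. The positive semidefinite cone and the cone of entrywise nonnegative symmetric matrices satisfy $\PSD_m+\NN_m\subset\COP_m$; see \cite{Duer}. We consider filters of the form
\begin{equation}\label{eq:filter}
\Psi:\quad \xi(k+1)=A_f\xi(k)+B_fw(k),\quad \xi(0)=0,\qquad
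\zeta(k)=\begin{bmatrix}\xi(k)\\ w(k)\end{bmatrix},
\end{equation}
where $A_f$ is Schur stable and $w(k)\in\R^{n_w}$.

\begin{definition}
The \emph{degree} of $\Psi$ is the degree of the minimal polynomial of $A_f$. A symmetric matrix $Q$ is an \emph{admissible multiplier} for $\Psi$ if $\zeta(k)^TQ\zeta(k)\ge0$ for every $k$ and every input $w\ge0$.
\end{definition}

The degree never exceeds the number of filter states. If $A_f,B_f\ge0$, every copositive $Q$ is admissible. The \emph{delay filter} $\Psi_N$ has degree $N$ and output
\[
\zeta(k)=[\,w(k-N)^T\ \cdots\ w(k-1)^T\ w(k)^T\,]^T ,
\]
where $w(k)=0$ for $k<0$. Its admissible multipliers form the cone $\COP_{(N+1)n_w}$.

\subsection{A Basic Property of Rational Functions}

Both the upper and the lower estimate rely on the following Bernstein inequality.

\begin{proposition}[Borwein and Erd\'elyi \cite{BE}]\label{pr:BE}
Let $f(z)=p(z)/\prod_{j=1}^d(z-a_j)$, where $p$ is a complex polynomial of degree at most $d$ and $|a_j|<1$. Then
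\[
|f'(e^{\ii\theta})|\le b(\theta)\max_{|z|=1}|f(z)|,\qquad
b(\theta):=\sum_{j=1}^d\frac{1-|a_j|^2}{|e^{\ii\theta}-a_j|^2}.
\]
\end{proposition}

Since $b$ is a sum of Poisson kernels, its mean is $d$, and $b(\theta)\le\sum_j(1+|a_j|)/(1-|a_j|)$.

\section{Lossless $l_2$ Induced Norm Analysis for Nonnegative Inputs}

\subsection{Problem Description}

Let $G$ be the system
\begin{equation}\label{eq:G}
x(k+1)=Ax(k)+Bw(k),\quad x(0)=0,\qquad z(k)=Cx(k)+Dw(k),
\end{equation}
where $A\in\R^{n\times n}$ is Schur stable with eigenvalues $\lambda_1,\dots,\lambda_n$. Put
\[
\beta:=\sum_{j=1}^n\frac{1+|\lambda_j|}{1-|\lambda_j|}.
\]
For an FIR system of order $n$, that is, for nilpotent $A$, we have $\beta=n$. Splitting an input into its positive and negative parts gives, as in \cite[Theorem~3]{E24},
\begin{equation}\label{eq:sqrt2}
\|G\|_2\le\sqrt2\,\|G\|_{2+}.
\end{equation}

Given a filter \eqref{eq:filter}, let $A_a:=\diag(A,A_f)$, $B_a:=[B^T\ B_f^T]^T$, and $C_a:=[C\ 0]$. We study the LMI
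\begin{equation}\label{eq:LMI}
\begin{bmatrix}-P&0\\0&-\gamma^2I\end{bmatrix}
+\begin{bmatrix}A_a&B_a\\C_a&D\end{bmatrix}^T
\begin{bmatrix}P&0\\0&I\end{bmatrix}
\begin{bmatrix}A_a&B_a\\C_a&D\end{bmatrix}
+\diag(0_{n\times n},Q)\prec0 .
\end{equation}
For $\Psi_0$ this is the LMI of \cite[Theorem~1]{E21}. The strict KYP lemma \cite{Rantzer}, which needs no controllability, states that \eqref{eq:LMI} has a symmetric solution $P$ if and only if
\begin{equation}\label{eq:FDI}
H(\theta)+\Pi(\theta)\prec\gamma^2I\quad(\forall\theta),
\end{equation}
where $H(\theta):=G(e^{\ii\theta})^*G(e^{\ii\theta})$ and $\Pi(\theta):=\Psi(e^{\ii\theta})^*Q\Psi(e^{\ii\theta})$. In that case, Parseval's identity gives some $\delta>0$ with
\[
\|z\|_2^2+\sum_k\zeta(k)^TQ\zeta(k)\le(\gamma^2-\delta)\|w\|_2^2\quad(\forall w\in l_2).
\]
Hence \eqref{eq:LMI} with an admissible $Q$ implies $\|G\|_{2+}<\gamma$. Our concern is the converse.

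\subsection{Basic Results}

Let $\gamma_N$ be the infimum of $\gamma>0$ such that \eqref{eq:LMI} holds for $\Psi_N$ with some symmetric $P$ and some $Q\in\COP_{(N+1)n_w}$. Define the symmetric matrix $\Gamma_N$ by $v^T\Gamma_Nv=\|Gw\|_2^2$, where $w$ vanishes after time $N$ and $v$ stacks $w(0),\dots,w(N)$. Finally, put
\[
\alpha_N:=\max\{v^T\Gamma_Nv:\ v\ge0,\ |v|=1\}.
\]

\begin{theorem}\label{th:main}
For the stable system \eqref{eq:G} and every $N\ge0$, we have
\begin{equation}\label{eq:rate}
\alpha_N\le\|G\|_{2+}^2\le\gamma_N^2
\le\alpha_N+\frac{\pi^4\beta^2}{(N+2)^2}\|G\|_{2+}^2
\le\Bigl(1+\frac{\pi^4\beta^2}{(N+2)^2}\Bigr)\|G\|_{2+}^2 .
\end{equation}
Consequently, for given $\gamma>0$, the inequality $\|G\|_{2+}<\gamma$ holds if and only if there exist $N$, a symmetric $P$, and $Q\in\COP_{(N+1)n_w}$ satisfying \eqref{eq:LMI} for $\Psi_N$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
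Only the third inequality in \eqref{eq:rate} remains to be shown. Define
\[
\psi_j:=\sqrt{\frac2{N+2}}\sin\frac{(j+1)\pi}{N+2}\quad(0\le j\le N),\qquad
\kappa(t):=\Bigl|\sum_j\psi_je^{\ii jt}\Bigr|^2 .
\]
The function $\kappa$ is even and nonnegative, and
\begin{equation}\label{eq:kernel}
\frac1{2\pi}\int\kappa(t)\,dt=\sum_j\psi_j^2=1,\qquad
\frac1{2\pi}\int\kappa(t)\cos t\,dt=\sum_{j<N}\psi_j\psi_{j+1}=\cos\frac{\pi}{N+2}.
\end{equation}
Let $\Delta:=\diag(\psi_0,\dots,\psi_N)\otimes I_{n_w}$. For every $\lambda\ge\alpha_N$, the matrix
\begin{equation}\label{eq:Q}
Q:=\Delta(\lambda I-\Gamma_N)\Delta
\end{equation}
is copositive, because $\Delta$ preserves nonnegativity. The $(j,l)$ block of $\Gamma_N$ is $\frac1{2\pi}\int H(t)e^{-\ii(l-j)t}dt$, and $\Pi(\theta)=\sum_{j,l}Q_{jl}e^{\ii(l-j)\theta}$. Therefore
\begin{equation}\label{eq:conv}
H(\theta)+\Pi(\theta)-\lambda I
=\frac1{2\pi}\int\Bigl(H(\theta)-\frac{H(\theta+t)+H(\theta-t)}2\Bigr)\kappa(t)\,dt .
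\end{equation}

We now bound the integrand, denoting $d/d\theta$ by a dot. Apply Proposition~\ref{pr:BE} to $f=u^*Gv$ for unit vectors $u,v$. Apply it again to $\ii zf'(z)$, which is proper with denominator $\det(zI-A)^2$. In the spectral norm, this yields
\[
\|\dot G\|\le\beta\|G\|_2,\qquad \|\ddot G\|\le2\beta^2\|G\|_2 .
\]
With \eqref{eq:sqrt2}, we obtain
\[
\ddot H=\ddot G^*G+2\dot G^*\dot G+G^*\ddot G\succeq-8\beta^2\|G\|_{2+}^2I .
\]
By Taylor's formula and $t^2\le\frac{\pi^2}2(1-\cos t)$ for $|t|\le\pi$, the bracket in \eqref{eq:conv} is bounded above by
\[
4\beta^2\|G\|_{2+}^2t^2I\preceq2\pi^2\beta^2\|G\|_{2+}^2(1-\cos t)I .
\]
It follows from \eqref{eq:kernel} and $1-\cos t\le t^2/2$ that
\begin{equation}\label{eq:final}
H(\theta)+\Pi(\theta)\preceq\Bigl(\lambda+\frac{\pi^4\beta^2}{(N+2)^2}\|G\|_{2+}^2\Bigr)I .
\end{equation}
Taking $\lambda=\alpha_N$ and using \eqref{eq:FDI} finishes the proof.
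\end{proof}

By \eqref{eq:rate}, the lower bounds $\sqrt{\alpha_N}$ also converge at the rate $O(N^{-2})$.

\subsection{Comparison with System Lifting}

Lifting of order $N$ groups the input into disjoint blocks $\hat w(j)$, each stacking $w(jN),\dots,w(jN+N-1)$. Let $\bar\gamma_{N+}$ be the bound of \cite{E21}, obtained by applying \cite[Theorem~1]{E21} to the lifted system with $Q\in\COP_{Nn_w}$. The next result shows that a sliding window of the same length is never worse, and that lifting cannot replace it in Theorem~\ref{th:main}.

\begin{proposition}\label{pr:lift}
We have $\gamma_{N-1}\le\bar\gamma_{N+}$ for all $N\ge1$. Moreover, the system $z(k)=w_1(k-1)-w_2(k)$ satisfies $\|G\|_{2+}=\gamma_1=1$ and $\bar\gamma_{N+}=\sqrt2$ for all $N\ge1$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{pr:lift}]
Summing the lifted LMI along a trajectory gives, for $w\in l_2$ of any sign,
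\begin{equation}\label{eq:lift}
\|z\|_2^2+\sum_j\hat w(j)^TQ\hat w(j)\le\gamma^2\|w\|_2^2 .
\end{equation}
Averaging \eqref{eq:lift} over the delays of $w$ by $0,\dots,N-1$ steps replaces the sum by $\frac1N\sum_k\zeta(k)^TQ\zeta(k)$, where $\zeta=\Psi_{N-1}w$. Testing with long truncated sinusoids gives the nonstrict form of \eqref{eq:FDI} for the multiplier $Q/N$. This proves the first claim.

For the example, the copositive form $2w_1(k-1)w_2(k)$ gives $H+\Pi=I$, and an impulse in one channel has gain one. Now let $w_1(N-1)=1$ and $w_2(N)=-1$, with all other entries zero. Each block $\hat w(j)$ is nonnegative or nonpositive, so the sum in \eqref{eq:lift} is nonnegative. Since $\|z\|_2^2=4$ and $\|w\|_2^2=2$, we get $\bar\gamma_{N+}\ge\sqrt2$. The choice $Q=0$ gives $\bar\gamma_{N+}\le\|G\|_2=\sqrt2$.
\end{proof}

By \eqref{eq:sqrt2}, no larger ratio is possible.

\subsection{Optimality of the Convergence Rate}

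One might hope to do better with a filter whose poles are tuned to $G$. The next theorem excludes this in the worst case. The filter need not be positive, and $Q$ need not be copositive. We defer the proof to the appendix.

\begin{theorem}\label{th:opt}
There exist absolute constants $c>0$ and $n_0$ with the following property. For every $n\ge n_0$, there is a SISO FIR system $G$ of order at most $n$ with $\|G\|_{2+}=1$ such that, for every $N\ge1$, every filter \eqref{eq:filter} of degree at most $N$, and every admissible $Q$, the LMI \eqref{eq:LMI} implies
\[
\gamma^2\ge1+c\min\{1,n^2/N^2\}.
\]
\end{theorem}

In particular, no finite-dimensional filter with admissible multipliers gives the exact norm of these systems.

Let $e(n,N)$ be the infimum of $\gamma^2/\|G\|_{2+}^2-1$ over the certificates allowed in Theorem~\ref{th:opt}, in the worst case over nonzero SISO FIR systems of order at most $n$. Theorems~\ref{th:main} and \ref{th:opt}, together with \eqref{eq:sqrt2} for $Q=0$, give
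\[
c\min\{1,n^2/N^2\}\le e(n,N)\le\pi^4\min\{1,n^2/N^2\}\qquad(n\ge n_0,\ N\ge1).
\]
Delay filters are thus optimal up to a constant factor, jointly in $n$ and $N$.

\subsection{Convergent Computation by SDPs}

The replacement of $\COP$ by $\PSD+\NN$ made in \cite{E21} destroys convergence. Indeed, the Horn matrix $W\in\COP_5$ has a nonzero nonnegative zero and lies outside the closed cone $\PSD_5+\NN_5$ \cite{Duer}. A static system with $D^TD=\lambda I-W$ therefore has $\|G\|_{2+}^2=\lambda$. For $Q\in\PSD+\NN$, inequality \eqref{eq:FDI} for $\Psi_N$ at $\theta=0$ gives $W+(\gamma^2-\lambda)I\in\PSD_5+\NN_5$. This forces a gap independent of $N$.

The P\'olya-type cones of \cite{BdK} avoid this defect. Put $m:=(N+1)n_w$ and $r:=m((N+2)^2+1)$, and restrict $Q$ by the linear constraints
\begin{equation}\label{eq:polya}
Q=\Delta Z\Delta,\quad Z=Z^T,\qquad
v^TZv\ge\sum_jv_jZ_{jj}\quad(\forall v\in\Z^m,\ v\ge0,\ \one^Tv=r).
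\end{equation}

\begin{corollary}
The infimum of $\gamma^2$ subject to \eqref{eq:LMI} for $\Psi_N$ and \eqref{eq:polya} lies between $\|G\|_{2+}^2$ and $\bigl(1+\frac{\pi^4\beta^2+1}{(N+2)^2}\bigr)\|G\|_{2+}^2$.
\end{corollary}

\begin{proof}
Averaging \eqref{eq:polya} over a multinomial vector $v$ with probabilities $p$ gives $r(r-1)p^TZp\ge0$. Hence $Q$ is copositive. Conversely, let $\lambda:=\alpha_Nr/(r-m)=\alpha_N(1+(N+2)^{-2})$ and $Z:=\lambda I-\Gamma_N$. Then
\[
v^TZv\ge(\lambda-\alpha_N)r^2/m=\lambda r\ge\sum_jv_jZ_{jj}.
\]
Thus \eqref{eq:Q} satisfies \eqref{eq:polya}, and \eqref{eq:final} applies.
\end{proof}

The number of constraints in \eqref{eq:polya} grows at least exponentially in $N$, so this is not a polynomial-time method.

\section{Stability Analysis of RNN with ReLU}

\subsection{Scaled Small Gain Type Condition}

Consider the RNN
\[
x(k+1)=\Lambda x(k)+W_{\rm in}w(k)+v(k),\qquad
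w(k)=\max\{W_{\rm out}x(k)+s(k),0\},\qquad x(0)=0,
\]
where $\Lambda$ is Schur stable and the maximum is entrywise. Put $G_0(z):=W_{\rm out}(zI-\Lambda)^{-1}W_{\rm in}$. By \cite[Section~IV]{E21}, the RNN is finite gain $l_2$ stable if
\begin{equation}\label{eq:SG}
\|S^{1/2}G_0S^{-1/2}\|_{2+}<1\quad\text{for some diagonal }S\succ0 .
\end{equation}

\begin{corollary}\label{co:RNN}
Condition \eqref{eq:SG} holds if and only if there exist $N$, a diagonal $S\succ0$, a symmetric $P$, and a copositive $Q$ such that
\[
\begin{bmatrix}-P&0\\0&-S\end{bmatrix}
+\begin{bmatrix}A_a&B_a\\C_a&0\end{bmatrix}^T
\begin{bmatrix}P&0\\0&S\end{bmatrix}
\begin{bmatrix}A_a&B_a\\C_a&0\end{bmatrix}
+\diag(0_{n\times n},Q)\prec0,
\]
where $A_a,B_a,C_a$ are formed from $G_0$ and $\Psi_N$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} to the scaled system, and multiply \eqref{eq:FDI} by $S^{1/2}$ on both sides. We have $\Psi_NS^{1/2}=(I\otimes S^{1/2})\Psi_N$, and a positive diagonal congruence is a bijection of the copositive cone. The KYP lemma gives the stated LMI.
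\end{proof}

The equivalence concerns \eqref{eq:SG}, which itself is only a sufficient condition for stability.

\subsection{Example}

Take a single ReLU with $G_0(z)=a(z^{-1}-z^{-2})$, so that scaling has no effect. The multiplier $2a^2w(k-1)w(k)$ gives $H+\Pi=2a^2$. Hence Corollary~\ref{co:RNN} with $N=1$ proves stability for $|a|<1/\sqrt2$. In contrast, inserting $w(N-1)=1$ and $w(N)=-1$ into \eqref{eq:lift} gives $\bar\gamma_{N+}^2\ge3a^2$. The lifted condition therefore requires $|a|<1/\sqrt3$ at every order.

\section{Conclusion and Future Works}

We strengthened the sufficient copositive condition of \cite{E21} to a necessary and sufficient one, and determined its worst-case rate of convergence. Two issues are left open.

\subsubsection{Other Certificates}
Theorem~\ref{th:opt} concerns quadratic storage functions and multipliers that are nonnegative at each time instant. It does not cover nonquadratic storage functions, or multipliers that are nonnegative only after summation over time. Also, our construction gives a very large $n_0$, and we do not know the smallest order of a SISO system for which the rate $N^{-2}$ occurs.

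\subsubsection{Continuous-Time Systems}
Our results do not decide whether the fixed-pole filter sequences of \cite{E22,E24} converge to the positive $L_2$ induced norm.

\begin{thebibliography}{13}
\bibitem{E21} Y.~Ebihara, H.~Waki, V.~Magron, N.~H.~A. Mai, D.~Peaucelle, and S.~Tarbouriech. $l_2$ induced norm analysis of discrete-time LTI systems for nonnegative input signals and its application to stability analysis of recurrent neural networks. \emph{European Journal of Control}, 62:99--104, 2021. Numbering refers to arXiv:2011.12726.
\bibitem{E22} Y.~Ebihara, H.~Waki, N.~Sebe, V.~Magron, D.~Peaucelle, and S.~Tarbouriech. $L_{2+}$ induced norm analysis of continuous-time LTI systems using positive filters and copositive programming. In \emph{European Control Conference}, 2022. arXiv:2401.03242.
\bibitem{E24} Y.~Ebihara, N.~Sebe, H.~Waki, D.~Peaucelle, S.~Tarbouriech, V.~Magron, and T.~Hagiwara. Induced norm analysis of linear systems for nonnegative input signals. arXiv:2402.01288, 2024.
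\bibitem{Noori} S.~Vahedi Noori, B.~Hu, G.~Dullerud, and P.~Seiler. Integral quadratic constraints for repeated ReLU. arXiv:2603.17137, 2026.
\bibitem{Khar} A.~Kharitenko. Existence of stable Lur'e systems for which the O'Shea-Zames-Falb stability test fails. arXiv:2607.23599, 2026.
\bibitem{Drit} M.~A. Dritschel. On factorization of trigonometric polynomials. \emph{Integral Equations and Operator Theory}, 49:11--42, 2004.
\bibitem{CLS} S.~N. Chandler-Wilde, M.~Lindner, and C.~Seifert. Localisation of pseudospectra on discrete groups. arXiv:2607.29354, 2026.
\bibitem{Kor} P.~P. Korovkin. \emph{Linear Operators and Approximation Theory}. Hindustan Publishing, 1960.
\bibitem{MS} T.~S. Motzkin and E.~G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canadian Journal of Mathematics}, 17:533--540, 1965.
\bibitem{Duer} M.~D\"ur. Copositive programming -- a survey. In \emph{Recent Advances in Optimization and Its Applications in Engineering}, pages 3--20. Springer, 2010.
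\bibitem{BE} P.~Borwein and T.~Erd\'elyi. Sharp extensions of Bernstein's inequality to rational spaces. \emph{Mathematika}, 43:413--423, 1996.
\bibitem{Rantzer} A.~Rantzer. On the Kalman-Yakubovich-Popov lemma. \emph{Systems and Control Letters}, 28(1):7--10, 1996.
\bibitem{BdK} I.~M. Bomze and E.~de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. \emph{Journal of Global Optimization}, 24:163--185, 2002.
\end{thebibliography}

\section*{Appendix: Proof of Theorem~\ref{th:opt}}

The proof rests on three lemmas. The first constructs a quadratic form of an eight-channel signal that is dissipative with a nonquadratic storage function. The second transfers it to one channel. The third supplies a random worst-case input and a perturbation of it. We then test an arbitrary multiplier against a slow modulation of this perturbation.

Define
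\[
E:=[\,I_2\ \ {-I_2}\,],\quad X:=[\,E\ \ E\,],\quad Y:=[\,E\ \ {-E}\,],\quad
J:=\begin{bmatrix}0&-1\\1&0\end{bmatrix},
\]
so that $XX^T=YY^T=4I_2$ and $XY^T=0$. For $w=(u,v)\in\R^4\times\R^4$, put
\[
a_1:=u_1+v_3,\quad b_1:=u_3+v_1,\quad a_2:=u_2+v_4,\quad b_2:=u_4+v_2 .
\]
Then $(Yw)_j=a_j-b_j$. For $w,w'\in\R^8$, let
\begin{align*}
g(w)&:=(a_1+b_1-a_2-b_2)^2+4(a_1b_1+a_2b_2),\\
h(w,w')&:=(Yw)^TJXw'+5|Xw'-Yw|^2+3g(w)+8(\one^Tu)(\one^Tv).
\end{align*}

\begin{lemma}\label{le:storage}
Let $V(x):=x_1x_2(x_1^2-x_2^2)/|x|^2$ on $\R^2$, with $V(0):=0$. Then
\[
h(w,w')\ge V(Xw')-V(Xw)\qquad(\forall w,w'\ge0).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{le:storage}]
In polar coordinates, $V=\frac14|x|^2\sin4\phi$. For $x\ne0$, its Hessian in the orthonormal polar frame is
\[
\begin{bmatrix}\frac12\sin4\phi&\cos4\phi\\ \cos4\phi&-\frac72\sin4\phi\end{bmatrix},
\]
whose Frobenius norm is less than $4$. As $\nabla V$ is continuous at the origin, it is $4$-Lipschitz. Moreover, $\nabla V(x)=J^Tx$ on the diagonals $|x_1|=|x_2|$.

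Put $y:=Yw$ and $e:=Xw'-y$, and let $\delta$ be the distance from $y$ to the diagonals. Then $|\nabla V(y)-J^Ty|\le5\delta$. Since $|y_j|=a_j+b_j-2\min\{a_j,b_j\}$, we also have
\[
\delta^2=\tfrac12(|y_1|-|y_2|)^2
\le(a_1+b_1-a_2-b_2)^2+4\bigl(\min\{a_1,b_1\}-\min\{a_2,b_2\}\bigr)^2\le g(w).
\]
Using $y^TJy=0$, we obtain
\begin{equation}\label{eq:V1}
V(Xw')-V(y)\le y^TJe+5\delta|e|+2|e|^2\le y^TJXw'+5|e|^2+3g(w).
\end{equation}
Next, put $p:=Eu$ and $q:=Ev$, so that $Xw=p+q$ and $y=p-q$. As $\nabla V$ is odd,
\[
\Bigl|\frac d{ds}\bigl(V(p+sq)-V(p-sq)\bigr)\Bigr|
=\bigl|q^T\bigl(\nabla V(sq+p)-\nabla V(sq-p)\bigr)\bigr|\le8|p||q|.
\]
Hence $V(y)-V(Xw)\le8|p||q|\le8(\one^Tu)(\one^Tv)$. Adding this to \eqref{eq:V1} proves the lemma.
\end{proof}

From now on, we index the entry $w_i(k)$ of an eight-channel sequence by the integer $8k+i-1$. Let $T=(T_{ab})_{a,b\in\Z}$ be the symmetric matrix of the form $\sum_{k\in\Z}h(w(k),w(k+1))$. By Lemma~\ref{le:storage} and telescoping, this form is nonnegative on finitely supported nonnegative sequences. By inspection,
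\[
T_{a+8,b+8}=T_{ab},\qquad T_{aa}=13,\qquad T_{ab}=0\quad(|a-b|>15),
\]
and the $8\times8$ block coupling $w(k)$ with $w(k+1)$ is $T^{(1)}:=\frac12Y^T(J-10I)X$.

Put $M:=4^{32}$ and define
\[
\iota(32k+i):=Mk+4^i\quad(k\in\Z,\ 0\le i<32),\qquad \cS:=\iota(\Z).
\]
By uniqueness of base-four expansions, a sum of at most three of the numbers $4^0,\dots,4^{31}$, taken modulo $M$, determines its summands.

\begin{lemma}\label{le:embed}
There is a finitely supported even sequence $(t_s)_{s\in\Z}$ such that $t_{\iota(b)-\iota(a)}=T_{ab}$ for all $a,b$, and
\begin{equation}\label{eq:tcop}
\sum_{k,l}t_{k-l}v(k)v(l)\ge0\quad\text{for every finitely supported }v\ge0 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{le:embed}]
If $a\not\equiv b\pmod{32}$, then $\iota(b)-\iota(a)$ determines $(a,b)$ up to a common shift by a multiple of $32$. If $a\equiv b\pmod{32}$, then $T_{ab}$ is $13$ for $a=b$ and zero otherwise. Thus the required identity defines $t$ consistently on $\cS-\cS$, where it is even and finitely supported. Let $\ell$ be the largest $s\in\cS-\cS$ with $t_s\ne0$. For $s\notin\cS-\cS$, put $t_s:=13$ if $|s|\le3\ell$, and $t_s:=0$ otherwise.

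Suppose that \eqref{eq:tcop} fails, and take a violating $v$ whose support $U$ has the fewest points. Then
\begin{equation}\label{eq:allowed}
k,l\in U,\quad|k-l|\le3\ell\quad\Longrightarrow\quad k-l\in\cS-\cS .
\end{equation}
Indeed, otherwise $t_{k-l}=t_0$, so the form is affine when mass is moved between $k$ and $l$. One of the two entries could then be made zero without increasing the form.

Join distinct $k,l\in U$ by an edge if $t_{k-l}\ne0$. This graph is connected by minimality, and its edges have length at most $\ell$ by \eqref{eq:allowed}. We show that $U$ lies in a set of the form $k_0+\cS$ or $k_0-\cS$, which we call a \emph{copy} of $\cS$. This is clear if $U$ has at most two points, so assume that it has at least three.

First, the points of a path of length two have three distinct residues modulo $M$. For adjacent points, this holds because $t_{jM}=0$ for $j\ne0$. For the end points, it holds because $T_{ab}$ and $T_{a,b+32j}$ cannot both be nonzero for $j\ne0$.

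Second, a connected set of three or four points lies in exactly one copy of $\cS$. To see this, translate the set so that it contains $0$. By \eqref{eq:allowed}, each of its nonzero residues is $4^i-4^j$ for a unique cell $(i,j)$ with $i\ne j$, and there are at least two such cells. For two cells $(i,j)$ and $(i',j')$, the difference of the residues is again of the form $4^{i''}-4^{j''}$. Uniqueness of three-term sums then forces $i=i'$ or $j=j'$. So the cells lie in a single row or a single column, and this line is unique. The copies containing $0$ are exactly the sets $4^i-\cS$ and $\cS-4^j$, which correspond to the rows and the columns. This proves the assertion.

Thus each path of length two determines a copy, and two such paths sharing an edge determine the same copy. By connectedness, one copy $k_0\pm\cS$ contains $U$. The sum in \eqref{eq:tcop} then equals
\[
\sum_{a,b}T_{ab}\,v(k_0\pm\iota(a))\,v(k_0\pm\iota(b))\ge0,
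\]
a contradiction.
\end{proof}

\begin{lemma}\label{le:process}
There is a jointly stationary pair of scalar random sequences $(w,y)$ on $\Z$, with $|y(k)|\le w(k)\le1$ and $\E y(k)=0$, such that:
\begin{itemize}
\item[(a)] $\sum_st_s\,\E[w(0)w(s)]=0$;
\item[(b)] the sequence $\rho(s):=\E[y(0)w(s)]$ is odd and finitely supported;
\item[(c)] $\sum_{s>0}s\,t_s\rho(s)=1$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{le:process}]
Let $d_1,d_2$, and $\sigma_k$ $(k\in\Z)$ be independent uniform signs. Put $d:=(d_1,d_2)^T$, $\tau:=d_1d_2$, $f:=(\one_4,-\one_4)\in\R^8$, and $\Sigma:=I_4\otimes\diag(-1,1)$. Define stationary eight-channel sequences by
\[
\bw(k):=\tfrac14\bigl(\one+\sigma_k\sigma_{k+1}f+\sigma_kX^Td+\sigma_{k+1}Y^Td\bigr),\qquad
\by(k):=\tau\Sigma\bw(k).
\]
One half of $\bw(k)$ is zero, and the other is the $0/1$ vector $\frac12(\one+\sigma_kE^Td)$. In particular, $\{a_j,b_j\}=\{0,1\}$ for $j=1,2$. Also, $Y\bw(k)=\sigma_{k+1}d=X\bw(k+1)$. Hence all four terms of $h$ vanish:
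\begin{equation}\label{eq:zero}
h(\bw(k),\bw(k+1))=0 .
\end{equation}

We have $\E\tau=0$, $\E[\tau d]=0$, and $\diag(-1,1)\,\E[\tau dd^T]=J$. Moreover, $\Sigma X^T=X^T\diag(-1,1)$, and likewise for $Y$. It follows that $\E\by(k)=0$ and
\[
\E[\by(k)\bw(l)^T]=\tfrac1{16}\E\bigl[(\sigma_kX+\sigma_{k+1}Y)^TJ(\sigma_lX+\sigma_{l+1}Y)\bigr].
\]
So the matrix $\Omega_{ab}:=\E[\by_a\bw_b]$ is skew-symmetric and block tridiagonal. Its $(k,k+1)$ block is $\Omega^{(1)}=\frac1{16}Y^TJX$, and
\begin{equation}\label{eq:flux}
\langle T^{(1)},\Omega^{(1)}\rangle=\tfrac12\trace\bigl((J-10I)^TJ\bigr)=1 .
\end{equation}

Fix a channel $i$ and replace $\bw_i(k)$ by $\bw_i(k)+\delta\by_i(k)$ for all $k$, where $|\delta|\le1$. The result is bounded, stationary, and nonnegative, so the mean of $h$ is nonnegative by Lemma~\ref{le:storage}. By \eqref{eq:zero}, this mean is minimal at $\delta=0$. Setting its derivative to zero gives
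\begin{equation}\label{eq:rows}
\sum_bT_{ab}\Omega_{ab}=0\qquad(\forall a).
\end{equation}

Now place $(\bw_a,\by_a)$ at time $\iota(a)$, put zeros outside $\cS$, and shift time by an independent uniform element of $\{0,\dots,M-1\}$. This defines a stationary scalar pair $(w,y)$ with the required bounds and $\E y(k)=0$. The sum in (a) equals $\frac4M\E h(\bw(0),\bw(1))=0$. Furthermore,
\[
\rho(s)=\frac1M\sum_{a=0}^{31}\ \sum_{b:\,\iota(b)-\iota(a)=s}\Omega_{ab},
\]
which gives (b), since $\Omega$ is skew-symmetric, periodic, and banded. Finally,
\[
\sum_{s\in\Z}s\,t_s\rho(s)=\frac1M\sum_{a=0}^{31}\sum_b(\iota(b)-\iota(a))T_{ab}\Omega_{ab}.
\]
Write $\iota(a)=\frac M4\lfloor a/8\rfloor+\chi(a)$, where $\chi$ is $32$-periodic. By skew-symmetry and periodicity, $\chi$ contributes $-\frac2M\sum_{a=0}^{31}\chi(a)\sum_bT_{ab}\Omega_{ab}$, which vanishes by \eqref{eq:rows}. The other part contributes $2\langle T^{(1)},\Omega^{(1)}\rangle=2$ by \eqref{eq:flux}. Since $s\,t_s\rho(s)$ is even in $s$, we obtain (c).
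\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
\emph{Step 1: The system.}
Multiply $t$ by a constant $c_0>0$ so that $\hat t(\theta):=\sum_st_se^{\ii s\theta}$ satisfies $|\hat t|\le1$. The sum in Lemma~\ref{le:process}(c) becomes $c_0$. By the Fej\'er--Riesz theorem, there is a real scalar FIR system $F$, of some order $n_0$, with $|F(e^{\ii\theta})|^2=1-\hat t(\theta)$. For $n\ge n_0$, put
\[
L:=\lfloor n/n_0\rfloor,\qquad G(z):=F(z^L).
\]
Replace $(w,y)$ by $L$ independent copies, interleaved on the residue classes modulo $L$. The new pair is stationary. It satisfies $\sum_st_s\E[w(0)w(sL)]=0$. Since $y$ has mean zero, $\rho_L(s):=\E[y(0)w(s)]$ equals $\rho(s/L)$ if $L$ divides $s$, and vanishes otherwise.

For finitely supported $v$, we have
\[
\|Gv\|_2^2=\|v\|_2^2-\sum_{k,s}t_sv(k)v(k+sL).
\]
Applying \eqref{eq:tcop} on each residue class gives $\|G\|_{2+}\le1$. If $v$ is the restriction of $w$ to a growing interval, the mean of the last sum stays bounded, while $\E\|v\|_2^2\to\infty$. Hence $\|G\|_{2+}=1$.

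Suppose that \eqref{eq:LMI} holds with a filter of degree at most $N$, an admissible $Q$, and $\gamma^2=1+\varepsilon$. Then $\varepsilon>0$, and we may assume $\varepsilon\le1$. By \eqref{eq:FDI},
\begin{equation}\label{eq:R}
R(\theta):=\varepsilon+\hat t(L\theta)-\Pi(\theta)\ge0,\qquad \Pi(\theta)\le2 .
\end{equation}
Expand $\Psi(z)=\sum_{j\ge0}p_jz^{-j}$, put $q_{jl}:=p_j^TQp_l$, and define
\[
q(v):=\sum_{j,l\ge0}q_{jl}v(-j)v(-l),\qquad
K(\theta,\theta'):=\sum_{j,l\ge0}q_{jl}e^{\ii j\theta-\ii l\theta'}=\Psi(e^{\ii\theta})^*Q\Psi(e^{\ii\theta'}).
\]
The array $q_{jl}$ is symmetric and absolutely summable. Admissibility and truncation of the remote past show that $q(v)\ge0$ for every bounded $v\ge0$. A bounded stationary sequence $v$ of any sign, with spectral measure $\mu_v$, satisfies
\begin{equation}\label{eq:mean}
\E q(v)=\int\Pi\,d\mu_v\le2\,\E[v(0)^2].
\end{equation}
We shall repeatedly use the fact that the Fourier coefficients of a nonnegative function are bounded in modulus by its mean.

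\emph{Step 2: A bound from the filter degree.}
Let $v(k):=2+\cos(k\theta+\phi)+\cos(k\theta'+\phi')\ge0$. For independent uniform phases, $v$ is stationary with $\E[v(0)^2]=5$. By \eqref{eq:mean}, $q(v)$ is a nonnegative function of $(\phi,\phi')$ with mean at most $10$. Its coefficient of $e^{-\ii\phi+\ii\phi'}$ is $\frac12K(\theta,\theta')$. Since $\Pi(\theta)=K(\theta,\theta)$, we obtain
\[
|K(\theta,\theta')|\le20,\qquad 0\le R(\theta)\le22 .
\]
For fixed $\theta$, $K$ is a proper rational function of $e^{\ii\theta'}$, with the minimal polynomial of $A_f$ as a denominator. Proposition~\ref{pr:BE} gives $|\partial K/\partial\theta'|\le20\,b(\theta')$, where $b$ is independent of $\theta$ and has mean at most $N$. Consequently, for $s\ge0$, the functions
\[
m_s(\omega):=\sum_{l\ge0}q_{l+s,l}e^{-\ii l\omega}
=\frac1{2\pi}\int K(\theta,\theta+\omega)e^{-\ii s\theta}d\theta
\]
satisfy
\begin{equation}\label{eq:lip}
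|m_s(\omega)-m_s(0)|\le20N|\omega| .
\end{equation}

\emph{Step 3: The remainder $R$ is small on average.}
We have $\int\hat t(L\theta)\,d\mu_w=0$ and $\E[w(0)^2]\le1$. Hence \eqref{eq:R} gives
\begin{equation}\label{eq:small}
\E q(w)+\int R\,d\mu_w\le\varepsilon,
\end{equation}
and both terms on the left are nonnegative. Let $\hat\rho(\theta):=\sum_s\rho(s)e^{-\ii s\theta}$. The cross-spectral measure of $(y,w)$ is $\hat\rho(L\theta)\,d\theta/2\pi$. The Cauchy--Schwarz inequality for spectral measures yields
\[
\frac1{2\pi}\int R(\theta)|\hat\rho(L\theta)|\,d\theta
\le\Bigl(\int R\,d\mu_w\int R\,d\mu_y\Bigr)^{1/2}\le\sqrt{22\varepsilon}.
\]
The map $\theta\mapsto L\theta$ preserves the normalized Lebesgue measure $\nu$ on the circle. Splitting according to whether $|\hat\rho(L\theta)|<\varepsilon^{1/4}$, we get
\[
\frac1{2\pi}\int R(\theta)\,d\theta\le
\eta(\varepsilon):=22\,\nu\{|\hat\rho|<\varepsilon^{1/4}\}+\sqrt{22}\,\varepsilon^{1/4}.
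\]
The function $\eta$ depends on neither $L$ nor the filter. By Lemma~\ref{le:process}(b) and (c), $\hat\rho$ is a nonzero trigonometric polynomial, so $\eta(\varepsilon)\to0$ as $\varepsilon\to0$. Now $m_s(0)$ is the $s$th Fourier coefficient of $\Pi$. Thus \eqref{eq:R} and \eqref{eq:lip} give
\begin{equation}\label{eq:close}
|m_{sL}(\omega)-t_s|\le20N|\omega|+\eta(\varepsilon)\qquad(s>0).
\end{equation}

\emph{Step 4: A modulated input.}
The sequence $v_\phi(k):=w(k)+\sqrt\varepsilon\cos(k\omega+\phi)y(k)$ is nonnegative. So $\E q(v_\phi)$ is a nonnegative trigonometric polynomial in $\phi$. Its mean is at most $2\varepsilon$. Indeed, the term $\E q(w)$ is at most $\varepsilon$ by \eqref{eq:small}, the cross term has mean zero, and the term quadratic in $y$ has mean at most $\varepsilon$ by \eqref{eq:mean}.

Only the cross term contributes to the coefficient of $e^{\ii\phi}$. As $\rho$ is odd and $q_{jl}$ is symmetric, this coefficient is
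\[
\sqrt\varepsilon\sum_{j,l\ge0}q_{jl}e^{-\ii l\omega}\rho_L(l-j)
=\sqrt\varepsilon\sum_{s>0}\rho(s)(e^{-\ii sL\omega}-1)m_{sL}(\omega).
\]
We conclude that, for every $\omega$,
\begin{equation}\label{eq:key}
\Bigl|\sum_{s>0}\rho(s)(1-e^{-\ii sL\omega})m_{sL}(\omega)\Bigr|\le2\sqrt\varepsilon .
\end{equation}

\emph{Step 5: Choice of the frequency.}
For $\delta>0$, take $\omega:=\delta/\max\{N,L\}$ and put $x:=L\omega\le\delta$. We have $|1-e^{-\ii sx}|\le sx$ and $|1-e^{-\ii sx}-\ii sx|\le s^2x^2/2$. Together with \eqref{eq:close} and Lemma~\ref{le:process}(c), this shows that the sum in \eqref{eq:key} differs from $\ii c_0x$ by at most
\[
\frac{x\delta}2\sum_{s>0}s^2|t_s\rho(s)|+x\bigl(20\delta+\eta(\varepsilon)\bigr)\sum_{s>0}s|\rho(s)| .
\]
Fix $\delta>0$ and $\varepsilon_0\in(0,1]$, depending only on $t$ and $\rho$, such that this quantity is at most $c_0x/2$ whenever $\varepsilon\le\varepsilon_0$. Then either $\varepsilon>\varepsilon_0$, or \eqref{eq:key} gives
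\[
\sqrt\varepsilon\ge\frac{c_0x}4=\frac{c_0\delta}4\min\{1,L/N\}.
\]
Since $L\ge n/(2n_0)$, the theorem follows with $c:=\min\{\varepsilon_0,(c_0\delta/(8n_0))^2\}$.
\end{proof}

\end{document}
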